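# The Frobenius Distance to the Reverse Order Law for the Moore–Penrose Pseudoinverse Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed matrix $A$, Kędzierski constructed all solutions $X$ of $(AX)^+=X^+A^+$ from the singular vectors of $A$. We ask whether this construction can be extended to find a solution nearest to a given matrix in the Frobenius norm. For the weaker $\{1,2\}$-, $\{1,2,3\}$- and $\{1,2,4\}$-laws, the distance to the solution set has a closed formula. The same holds for the full law if $A$ is injective or has at most one distinct non-zero singular value. In the next case, a non-trivial null space and singular values $1$ and $2$ with unrestricted multiplicities, the distance is NP-hard to approximate within some constant factor larger than one. This also holds for simple non-zero singular values, and when both factors may be perturbed. On the other hand, the closed formulas always determine the distance for fixed $A$ within a sharp factor $\sqrt2$, and semidefinite programming determines it within $6/5$.

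## 1 Introduction

Let $\mathbb K=\mathbb R$ or $\mathbb C$. The pseudoinverse $M^+$ of a matrix $M$ over $\mathbb K$ is the only solution $W$ of the four equations of Penrose [1],
$$MWM=M,\qquad WMW=W,\qquad (MW)^*=MW,\qquad (WM)^*=WM.$$
A pair $A\in\mathbb K^{m\times n}$, $B\in\mathbb K^{n\times k}$ satisfies the reverse order law (ROL) if $(AB)^+=B^+A^+$. For $\tau\subset\{1,2,3,4\}$, it satisfies the $\tau$-ROL if the equations numbered by $\tau$ hold for $M=AB$ and $W=B^+A^+$. The following criteria are known. Part iv) is due to Greville [2]. For the others see [3] and [4, Theorems 9.6 and 9.11].

**Theorem 1.1.**

i) The $\{1,2\}$-ROL holds if and only if $\mathcal C(A^+AB)\subset\mathcal C(B)$.

ii) The $\{1,2,3\}$-ROL holds if and only if $\mathcal C(A^*AB)\subset\mathcal C(B)$.

iii) The $\{1,2,4\}$-ROL holds if and only if $\mathcal C(BB^*A^*)\subset\mathcal C(A^*)$.

iv) The ROL holds if and only if the inclusions in ii) and iii) both hold.

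Kędzierski [4] made these conditions constructive. He obtained every solution $B$ from an SVD of $A$ and a set $J$ of right singular vectors, and he showed that the four laws have closely parallel descriptions. Further exact criteria and identities appear in [5, 6].

The SVD also parametrizes the matrices of bounded rank, and there it identifies the one nearest to any given matrix, by the Eckart–Young theorem [7]. It is natural to ask for the same improvement of [4]. Put
$$d(A,B)=\inf\{\|B-X\| : X\in\mathbb K^{n\times k},\ (AX)^+=X^+A^+\},$$
where $\|\cdot\|$ is the Frobenius norm. Define $d_{12},d_{123},d_{124}$ in the same way for the weaker laws. The two conditions of Greville can compete with each other. For example (see Example 5.2),
$$A=\begin{bmatrix}0&1&0\\0&0&2\end{bmatrix},\quad B=\begin{bmatrix}2&1\\1&2\\0&\sqrt2\end{bmatrix},\qquad d_{123}=d_{124}=\sqrt2,\quad d=2. \tag{1.1}$$

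Our first result describes how far the improvement is possible.

**Theorem 1.2.** Let $A\in\mathbb K^{m\times n}$ have $p$ distinct non-zero singular values, and let $B\in\mathbb K^{n\times k}$.

i) The distances $d_{12},d_{123},d_{124}$ are given by the closed formulas of Theorem 4.1.

ii) If $\mathcal N(A)=0$ then $d=d_{123}$. If $p\le1$ then $d=d_{124}$.

iii) We have $\max(d_{123},d_{124})\le d\le\sqrt2\max(d_{123},d_{124})$, and the constant $\sqrt2$ is optimal.

iv) The number $d$ is determined within a factor $6/5$ by $k+1$ semidefinite programs of size polynomial in $n$ and $k$.

The main result is a lower bound.

**Theorem 1.3.** There is a constant $c>0$ such that, over either field, it is NP-hard to approximate $d(A,B)$ within a factor $1+c$ for rational $B$. This holds in each of the following cases, where the sizes are part of the input:

i) $A=\begin{bmatrix}0&\operatorname{diag}(1,2,\dots,p)\end{bmatrix}$, with a zero block of unrestricted width,

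ii) $A=\begin{bmatrix}0&I_k&0\\0&0&2I_k\end{bmatrix}$, with all blocks of size $k\times k$.

Case ii) extends to any set of singular values not covered by Theorem 1.2 ii), see Remark 9.1. This gives the classification in Table 1. In particular, unless $\mathrm P=\mathrm{NP}$, the parallel between the four laws in [4] does not extend to their nearness problems. The problem remains hard if $A$ may be perturbed too (Corollary 9.3).

| | $\{1,2\}$-ROL | $\{1,2,3\}$-ROL | $\{1,2,4\}$-ROL | ROL |
|---|---|---|---|---|
| $\mathcal N(A)=0$ | $0$ | formula | $0$ | formula |
| $p\le1$ | formula | formula | formula | formula |
| $\mathcal N(A)\ne0,\ p\ge2$ | formula | formula | formula | NP-hard within $1+c$ |

*Table 1: Distance to the solution set, with unrestricted multiplicities and nullity of $A$.*

Matrix nearness problems are surveyed in [8]. We know of no earlier work on the one considered here. Once the solution sets are written in block form, the formulas for $d_{12}$ and $d_{123}$ follow from [7], and the formula for $d_{124}$ is Elser's projection onto pairs of matrices with zero product [9, §2.2]. Related hardness results concern quadratic optimization over Grassmannians [10] and the unbalanced Procrustes problem [11]. Section 7 uses an expanding group to control matrices which almost commute with its generators, an idea from the theory of quantum expanders, cf. [12].

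The constant $c$ is small and we do not compute it. The exact approximation threshold remains open.

## 2 Notation

The column space and null space of $M$ are $\mathcal C(M)$ and $\mathcal N(M)$. The Frobenius, spectral and trace norms are $\|M\|$, $\|M\|_2$ and $\|M\|_1$. We write $M\preceq M'$ if $M'-M$ is positive semidefinite. A *projection* always means an orthogonal projection. All constants implied by $O(\cdot)$ are absolute.

For unitary $V$, replacing $(A,B)$ by $(AV,V^*B)$ changes neither $AB$ nor $B^+A^+$, and it preserves all four distances. We therefore assume that
$$A^*A=\operatorname{diag}(0\cdot I_{n_0},\sigma_1^2I_{n_1},\dots,\sigma_p^2I_{n_p}),$$
where $\sigma_1,\dots,\sigma_p$ are distinct and positive, and $n_0\ge0$. The corresponding block rows of $X\in\mathbb K^{n\times k}$ are denoted by $X_0,X_1,\dots,X_p$. The matrix $X$ with the block $X_0$ deleted is denoted by $\widehat X$.

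## 3 Closures of the Solution Sets

**Lemma 3.1.** Fix $A$ and consider the following conditions on $X\in\mathbb K^{n\times k}$:
$$\operatorname{rank}X_0+\operatorname{rank}X_1+\dots+\operatorname{rank}X_p\le k, \tag{3.1}$$
$$\widehat XX_0^*=0. \tag{3.2}$$
The closure of the solution set is given by

i) $\operatorname{rank}X_0+\operatorname{rank}\widehat X\le k$, for the $\{1,2\}$-ROL,

ii) (3.1), for the $\{1,2,3\}$-ROL,

iii) (3.2), for the $\{1,2,4\}$-ROL,

iv) (3.1) and (3.2), for the ROL.

*Proof.* A subspace is invariant under a Hermitian matrix exactly when it is invariant under all its spectral projections. By Theorem 1.1, the $\{1,2,3\}$-ROL therefore means that $\mathcal C(X)=\bigoplus_i\mathcal C(X_i)$, that is,
$$\operatorname{rank}X=\sum_{i=0}^p\operatorname{rank}X_i. \tag{3.3}$$
The same argument for $A^+A$ shows that the $\{1,2\}$-ROL means $\operatorname{rank}X=\operatorname{rank}X_0+\operatorname{rank}\widehat X$. The $\{1,2,4\}$-ROL means that $XX^*$ preserves $\mathcal C(A^*)$, which is (3.2). All the listed conditions are closed, so they hold on the respective closures.

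Conversely, assume (3.1) and (3.2). For $i\ge1$ take a rank decomposition $X_i=C_iF_i^*$. The columns of $F_1,\dots,F_p$ lie in $\mathcal N(X_0)$, and by (3.1) there are at most $\dim\mathcal N(X_0)$ of them. An arbitrarily small perturbation inside $\mathcal N(X_0)$ makes them linearly independent. The perturbed matrix satisfies (3.2) and (3.3), which proves iv). For i) and ii), decompose all the relevant blocks, including $X_0$, and perturb inside $\mathbb K^k$. ∎

**Remark 3.2.** The infimum defining $d$ need not be attained. If $A=\operatorname{diag}(1,2)$ and $B$ is the $2\times2$ matrix of ones, then the ROL fails but $d=0$.

Let $\mathcal F$ be the set of pairs $(R,P)$ of Hermitian matrices $R=\operatorname{diag}(R_1,\dots,R_p)$, $R_i\in\mathbb K^{n_i\times n_i}$, and $P\in\mathbb K^{k\times k}$ such that
$$0\preceq R\preceq I,\qquad 0\preceq P\preceq I,\qquad \operatorname{tr}R\le s\le\operatorname{tr}P\ \text{ for some }s\in\{0,\dots,k\}.$$
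Put
$$f(R,P)=\operatorname{tr}(B_0^*B_0P)+\|\widehat B\|^2-\operatorname{tr}(\widehat B^*R\widehat BP).$$

**Lemma 3.3.**

i) $d^2=\min_{\mathcal F}f$, and the minimum is attained at a pair of projections.

ii) $d^2$ is the minimum of $\|B_0P\|^2+\sum_{i=1}^p\|B_i(I-P_i)\|^2$ over projections $P_1,\dots,P_p\preceq P$ on $\mathbb K^k$ with $\sum_i\operatorname{tr}P_i\le\operatorname{tr}P$.

*Proof.* Fix $s$ and one of $R,P$. Then $f$ is affine in the other. After diagonalizing its coefficient (blockwise in the case of $R$), only the diagonal entries matter. They range over a unit cube cut by an integer bound on their sum, and this polytope has vertices with entries $0,1$. So we may replace first $R$ and then $P$ by projections without increasing $f$.

For projections $(R,P)\in\mathcal F$, set $X_0=B_0(I-P)$ and $\widehat X=R\widehat BP$. Then (3.1) and (3.2) hold and $\|B-X\|^2=f(R,P)$. In ii) use $X_i=B_iP_i$ instead. Thus both minima are at least $d^2$.

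Conversely, let $X$ satisfy (3.1) and (3.2). Let $P$, $R_i$, $P_i$ project onto $\mathcal N(X_0)$, $\mathcal C(X_i)$, $\mathcal C(X_i^*)$, respectively. These projections are admissible, and
$$X_0=X_0(I-P),\qquad \widehat X=R\widehat XP,\qquad X_i=X_iP_i\quad(i\ge1).$$
By the Pythagorean theorem, $\|B-X\|^2$ is at least the value of either objective function. ∎

## 4 Closed Formulas

For a list of matrices, let $s_k(\cdots)$ be the sum of the $k$ largest numbers among all their squared singular values, counted with multiplicity and padded with zeros if necessary.

**Theorem 4.1.** For any $A\in\mathbb K^{m\times n}$ and $B\in\mathbb K^{n\times k}$,
$$d_{12}^2=\|B\|^2-s_k(B_0,\widehat B),\qquad d_{123}^2=\|B\|^2-s_k(B_0,B_1,\dots,B_p),$$
$$d_{124}^2=\tfrac12\left(\|B\|^2-\|\widehat B^*\widehat B-B_0^*B_0\|_1\right).$$

*Proof.* For given bounds on the ranks of the blocks, the best choice is the truncated SVD of each block [7]. By Lemma 3.1, the only restriction is that at most $k$ singular values are kept in total. This gives the first two formulas.

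Condition (3.2) holds exactly when $X_0=X_0(I-P)$ and $\widehat X=\widehat XP$ for some projection $P$. For a given $P$, the least value of $\|B-X\|^2$ is $\|\widehat B\|^2-\operatorname{tr}(MP)$, where $M=\widehat B^*\widehat B-B_0^*B_0$. The maximum of $\operatorname{tr}(MP)$ is the sum of the positive eigenvalues of $M$, which equals $\frac12(\|M\|_1+\operatorname{tr}M)$. ∎

**Corollary 4.2.** If $\mathcal N(A)=0$ then $d=d_{123}$. If $p\le1$ then $d=d_{124}$.

*Proof.* In the first case (3.2) is void. In the second case it implies (3.1). ∎

## 5 Approximation of the Distance

**Theorem 5.1.** For any $A\in\mathbb K^{m\times n}$ and $B\in\mathbb K^{n\times k}$,
$$\max(d_{123}^2,d_{124}^2)\le d^2\le d_{123}^2+d_{124}^2.$$

*Proof.* The first inequality is clear. By the proof of Theorem 4.1, there is a block diagonal projection $E=\operatorname{diag}(E_0,\dots,E_p)$ of rank at most $k$ with $\|(I-E)B\|=d_{123}$. Let $X$ satisfy (3.2) and $\|B-X\|=d_{124}$. Then $EX$ satisfies both (3.1) and (3.2), and
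$$\|B-EX\|^2=\|(I-E)B\|^2+\|E(B-X)\|^2\le d_{123}^2+d_{124}^2.\qquad∎$$

**Example 5.2.** In (1.1) the blocks of $B$ are its rows, with squared norms $5,5,2$. Hence $d_{123}^2=2$. Since $\widehat B^*\widehat B-B_0^*B_0=\operatorname{diag}(-3,5)$, also $d_{124}^2=\frac12(12-8)=2$.

Condition (3.1) forces a row of $X$ to vanish. For the first or second row this costs at least $5$. For the third row it costs $2$, and making the other two rows orthogonal costs a further $\frac12(10-6)=2$. Thus $d^2=4$, and the constant in Theorem 1.2 iii) is optimal.

A better estimate comes from a matrix version of McCormick's relaxation of a product [13]. Equip the matrices of the size of $\widehat B$ with the inner product $\langle M,M'\rangle=\operatorname{tr}(M^*M')$. For $(R,P)\in\mathcal F$, the operators $\mathsf L:M\mapsto RM$ and $\mathsf M:M\mapsto MP$ are commuting positive semidefinite contractions. Let $\omega$ be the minimum of
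$$\operatorname{tr}(B_0^*B_0P)+\langle\widehat B,(I-\mathsf W)\widehat B\rangle$$
over $(R,P)\in\mathcal F$ and Hermitian operators $\mathsf W$ with $0\preceq\mathsf W\preceq\mathsf L$ and $\mathsf W\preceq\mathsf M$. For each of the $k+1$ values of $s$ this is a semidefinite program.

**Theorem 5.3.** $\sqrt\omega\le d\le\frac65\sqrt\omega$.

*Proof.* Taking $\mathsf W=\mathsf L\mathsf M$ gives $\omega\le d^2$. For the other inequality put $\alpha=\frac{36}{25}$, $\beta=\alpha-1$, and
$$\varphi(t)=\min(1,\alpha t),\qquad h(x,t)=\frac{\alpha xt}{t+\beta x},\qquad h(0,0)=0.$$
The function $h$ is a weighted parallel sum, cf. [14]. Let $(R,P,\mathsf W)$ be optimal. Inversion reverses the order of positive definite operators, so for $\varepsilon>0$
$$\alpha(\mathsf W+\varepsilon I)^{-1}\succeq(\mathsf L+\varepsilon I)^{-1}+\beta(\mathsf M+\varepsilon I)^{-1}.$$
Inverting again and letting $\varepsilon\to0$ gives $\mathsf W\preceq h(\mathsf L,\mathsf M)$.

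Let $x,t\in[0,1]$. Since $(\beta+x)(1+\beta x)-\alpha^2x=\beta(1-x)^2$, we have
$$\alpha h(x,t)\le\alpha h(x,1)\le\beta+x.$$
By the inequality of arithmetic and geometric means,
$$(t+\beta x)(\beta+\alpha xt)\ge4\beta\sqrt\alpha\,xt\ge\alpha^2xt,$$
because $4\beta\sqrt\alpha=2.112$ and $\alpha^2=2.0736$. Hence also $\alpha h(x,t)\le\beta+\alpha xt$. The two bounds together say that $1-x\varphi(t)\le\alpha(1-h(x,t))$. As $\mathsf L$ and $\mathsf M$ commute,
$$I-\mathsf L\varphi(\mathsf M)\preceq\alpha\,(I-h(\mathsf L,\mathsf M))\preceq\alpha\,(I-\mathsf W).$$
The operator $\varphi(\mathsf M)$ is right multiplication by $\varphi(P)$, and $P\preceq\varphi(P)\preceq\alpha P$. Therefore $(R,\varphi(P))\in\mathcal F$ and $d^2\le f(R,\varphi(P))\le\alpha\omega$. ∎

This completes the proof of Theorem 1.2.

## 6 Simple Singular Values

If the non-zero singular values of $A$ are simple, a projection $R$ in Lemma 3.3 is just a set of right singular vectors. It plays the role of the set $J$ in [4, Theorem 3.1]. We show that choosing it optimally amounts to finding a maximum cut.

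**Theorem 6.1.** Let $\mathcal G$ be a cubic graph with $\nu$ vertices and $e=3\nu/2$ edges, which has a maximum cut with two sides of equal size. One can construct in polynomial time $A=[\,0\ \ \operatorname{diag}(1,\dots,2\nu+1)\,]$ and an integer matrix $B$ such that
$$d(A,B)^2=3e-\theta\operatorname{maxcut}(\mathcal G),\qquad\theta=\tfrac12(\sqrt{85}-9)>0.$$

*Proof.* The matrix $B$ has two columns for every edge and one extra column. Its non-zero entries are as follows.

- The block $B_0$ has a row for every edge, equal to $(0,3)$ in the columns of that edge.
- The block $\widehat B$ has a row for every vertex. In the columns of an edge $uv$ with $u<v$, row $u$ equals $(1,1)$ and row $v$ equals $(1,-1)$.
- The block $\widehat B$ has $\nu+1$ further rows, each with the entry $2$ in the extra column.

Thus $\|\widehat B\|^2=10\nu+4$.

Let $(R,P)\in\mathcal F$ be projections, where $R$ selects a set $J$ of vertices and $j$ of the further rows. Then $f(R,P)=10\nu+4-\operatorname{tr}(MP)$, with $M=\widehat B^*R\widehat B-B_0^*B_0$. The matrix $M$ is block diagonal, and its entry in the extra coordinate is $4j$. An edge with zero, one or two ends in $J$ gives, respectively, the block
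$$\begin{bmatrix}0&0\\0&-9\end{bmatrix},\qquad\begin{bmatrix}1&\pm1\\\pm1&-8\end{bmatrix},\qquad\begin{bmatrix}2&0\\0&-7\end{bmatrix}.$$
The larger eigenvalues are $0$, $1+\theta$ and $2$. Their sum over all edges is $3|J|+\theta\operatorname{cut}(J)$. The smaller eigenvalues are all below $-3$. Since $\operatorname{tr}P\ge|J|+j$,
$$\begin{aligned}\operatorname{tr}(MP)&\le\operatorname{tr}((M+3I)P)-3|J|-3j\\&\le\big(3|J|+\theta\operatorname{cut}(J)+3e+4j+3\big)-3|J|-3j\\&\le\theta\operatorname{maxcut}(\mathcal G)+3e+\nu+4.\end{aligned}$$

Now take a maximum cut with $|J|=\nu/2$ and take $j=\nu+1$. Let $P$ project onto the span of the extra coordinate vector and the top eigenvectors of the edge blocks. Then $\operatorname{tr}P=e+1=|J|+j$, and all three inequalities are equalities. The claim follows from Lemma 3.3 i) and $9\nu=6e$. ∎

*Proof of Theorem 1.3 i).* The size of a maximum cut in a cubic graph is NP-hard to approximate within some constant factor larger than one [15]. The disjoint union of two copies of a cubic graph satisfies the assumption of Theorem 6.1, since one may use opposite sides in the two copies. As $\operatorname{maxcut}(\mathcal G)\ge e/2$, a relative error $\varepsilon$ in $d^2$ gives a relative error at most $6\varepsilon/\theta$ in the maximum cut. ∎

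## 7 Colourings and Projections

With only two non-zero singular values there is no discrete set of singular vectors to choose from, so the discrete structure must be enforced by $B$. To obtain a constant gap, this has to be done with a bounded number of matrices of bounded spectral norm. We use two known results.

**Theorem 7.1** ([16]). There is $\gamma>0$ such that it is NP-hard to distinguish $5$-regular graphs which are $3$-colourable from those in which every $3$-colouring leaves at least a fraction $\gamma$ of the edges monochromatic.

**Theorem 7.2** (a consequence of Selberg's theorem, see [17, §§4.3–4.4]). For primes $q$, the Cayley graphs of $\mathrm{SL}_2(\mathbb F_q)$ with respect to $g_1=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $g_2=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ form a family of expanders. Equivalently, there is an absolute constant $C$ such that for every unitary representation $\pi$ of any of these groups and every vector $w$,
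$$\|w-\overline w\|\le C\max_{j=1,2}\|\pi(g_j)w-w\|,$$
where $\overline w$ is the average of $\pi(g)w$ over the group.

Let $\mathcal G$ be a $5$-regular graph on $\nu$ vertices, with adjacency matrix $K$. Choose a power of two $\ell$ with $\nu\le\ell<2\nu$ and a prime $q$ with $\ell<q<2\ell$. Put
$$\mu=q+1,\qquad N=12\nu\mu.$$
The group $\mathrm{SL}_2(\mathbb F_q)$ acts doubly transitively on the $\mu$ points of the projective line. Let $S_g$ be the permutation matrix of $g$. Let $w_1,\dots,w_\nu\in\{\pm1\}^\mu$ be distinct rows of the Sylvester–Hadamard matrix of order $\ell$, padded with ones. Then
$$\|w_u-w_v\|^2=2\ell\ge\mu\qquad(u\ne v). \tag{7.1}$$

For $s,t\in\{0,1,2,3\}$ define real orthogonal matrices $U_{st}$ on $\mathbb K^\nu\otimes\mathbb K^\mu$ by
$$U_{12}=I\otimes S_{g_1},\qquad U_{13}=I\otimes S_{g_2},\qquad U_{23}=\bigoplus_{v=1}^{\nu}\operatorname{diag}(w_v),$$
together with $U_{ts}=U_{st}^*$, and $U_{st}=I$ if $s=t$ or $st=0$.

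Let $G$ be the $N\times N$ matrix with twelve block rows and columns, indexed by $\{0,1,2,3\}\times\{1,2,3\}$, and with blocks
$$G_{(s,a),(t,b)}=\begin{cases}U_{st}&\text{if }a\ne b,\\K\otimes I&\text{if }a=b\text{ and }s=t=0,\\0&\text{otherwise.}\end{cases}$$
It is real symmetric. The spectral norms of the blocks in any block row sum to at most $8+5$, so $\|G\|_2\le13$.

Below, $M\approx_\delta M'$ means $\|M-M'\|^2=O(\delta N)$. This relation is preserved by any bounded number of additions, adjoints, passages to blocks, and multiplications by matrices of spectral norm $O(1)$. We also use $|\operatorname{tr}M|\le\sqrt r\,\|M\|$ for $r\times r$ matrices.

**Lemma 7.3.**

i) If $\mathcal G$ is $3$-colourable, there is a diagonal projection $Y$ with $\operatorname{tr}Y=N/3$ and $YGY=0$.

ii) Let $1/\mu\le\delta\le1$. Suppose that a block diagonal matrix $Y=\bigoplus_{t,a}Y_{t,a}$ satisfies $0\preceq Y\preceq I$ and
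$$\|Y^2-Y\|\le\delta\sqrt N,\qquad\|YGY\|\le\delta\sqrt N,\qquad\operatorname{tr}Y\ge(\tfrac13-\delta)N.$$
Then $\mathcal G$ has a $3$-colouring with $O(\delta\nu)$ monochromatic edges.

*Proof.* i) Let $y_a$ be the indicator vector of colour $a$, and put $Y_{t,a}=\operatorname{diag}(y_a)\otimes I$ for all $t$. These matrices commute with every $U_{st}$. The colour classes are disjoint and independent, so $YGY=0$. The trace is $4\nu\mu=N/3$.

ii) Write $\approx$ for $\approx_\delta$.

*Step 1: the three colours almost sum to the identity.* Put $\Sigma_t=\sum_aY_{t,a}$. For $a\ne b$ the product $Y_{t,a}Y_{t,b}$ is a block of $YGY$. Hence $\|\Sigma_t^2-\Sigma_t\|=O(\delta\sqrt N)$, and
$$\sum_t\|I-\Sigma_t\|^2=\frac N3-\operatorname{tr}Y+\sum_t\operatorname{tr}(\Sigma_t^2-\Sigma_t)=O(\delta N).$$
So $\Sigma_t\approx I$ for every $t$.

*Step 2: almost commutation.* Since $Y_{s,a}U_{st}Y_{t,b}\approx0$ for $a\neq b$,
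$$Y_{s,a}U_{st}\approx Y_{s,a}U_{st}\Sigma_t\approx Y_{s,a}U_{st}Y_{t,a}\approx\Sigma_sU_{st}Y_{t,a}\approx U_{st}Y_{t,a}.$$
The case $s=0$ gives $Y_{t,a}\approx Y_{0,a}$. Writing $Y_a=Y_{0,a}$, we obtain
$$Y_aU\approx UY_a\qquad\text{for }U\in\{U_{12},U_{13},U_{23}\}. \tag{7.2}$$

*Step 3: $Y_a$ is almost diagonal.* Apply Theorem 7.2 to conjugation by $I\otimes S_g$, which is unitary for the Frobenius norm. By (7.2), $Y_a$ and its average satisfy $Y_a\approx\overline Y_a$. By double transitivity, every $\mu\times\mu$ block of $\overline Y_a$ is a linear combination of $I$ and the projection $\Omega$ onto the constant vectors. Thus
$$\overline Y_a=M_a\otimes(I-\Omega)+M_a'\otimes\Omega,\qquad0\preceq M_a,M_a'\preceq I.$$
Since $\|(M_a'-M_a)\otimes\Omega\|^2\le\nu\le\delta N$, we get $Y_a\approx M_a\otimes I$. By (7.1),
$$\|(M_a\otimes I)U_{23}-U_{23}(M_a\otimes I)\|^2=\sum_{u,v}|(M_a)_{uv}|^2\|w_u-w_v\|^2\ge\mu\sum_{u\ne v}|(M_a)_{uv}|^2.$$
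The left side is $O(\delta N)$ by (7.2). Hence $Y_a\approx\operatorname{diag}(y_a)\otimes I$, where $y_a\in[0,1]^\nu$ is the diagonal of $M_a$.

*Step 4: rounding.* The relations $\Sigma_0\approx I$ and $Y_a(K\otimes I)Y_a\approx0$ now give
$$\sum_v\Big(1-\sum_ay_a(v)\Big)^2=O(\delta\nu),\qquad\sum_a\sum_{\text{edges }uv}y_a(u)^2y_a(v)^2=O(\delta\nu).$$
Give each vertex $v$ a colour $a$ maximizing $y_a(v)$. By the first estimate, this maximum is at least $1/6$ for all but $O(\delta\nu)$ vertices. The exceptional vertices meet $O(\delta\nu)$ edges. Every other monochromatic edge contributes at least $6^{-4}$ to the second sum, so there are $O(\delta\nu)$ of these as well. ∎

## 8 Two Singular Values

**Theorem 8.1.** There is a rational constant $\eta>0$ with the following property. Let $\mathcal G$ be a sufficiently large $5$-regular graph, let $N$ be as in Section 7, let $k=2N$, and let $A$ be the matrix in Theorem 1.3 ii). The real matrix $B$ defined in (8.1) satisfies, over either field:

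i) if $\mathcal G$ is $3$-colourable, then $d^2\le(20-\frac23\eta)N$,

ii) if every $3$-colouring leaves at least a fraction $\gamma$ of the edges monochromatic, then $d^2>(20-\frac23\eta+\eta^2)N$.

*Proof.* *Construction.* Let $D$ be the diagonal $N\times N$ matrix equal to $(3t+a)I$ on the block $(t,a)$, and let $F=(I+D^2)^{-1}$. Put
$$\Pi_1=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad\Pi_2=\begin{bmatrix}F&FD\\FD&FD^2\end{bmatrix},\qquad\Gamma=\begin{bmatrix}I&G/26\\G/26&I\end{bmatrix}.$$
The matrices $\Pi_1$ and $\Pi_2$ are the projections onto $\{(x,0)\}$ and $\{(x,Dx)\}$. The spectrum of $\Gamma$ lies in $[\frac12,\frac32]$. Let
$$Z=\Gamma^{1/2},\qquad T_i=Z\Pi_iZ^{-1}.$$
Then $\|T_i\|_2\le\sqrt3$ and $\operatorname{tr}T_i=N$. For $0<\eta\le\frac12$, to be fixed later, define the three blocks of $B$ by
$$B_0=\big(T_1^*T_1+T_2^*T_2+(5-\eta)I\big)^{1/2},\qquad B_i=\big(T_i+T_i^*+4I\big)^{1/2}\quad(i=1,2). \tag{8.1}$$
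The matrices under the square roots have spectra in $[\frac12,11]$. Moreover $\|B_1\|^2=\|B_2\|^2=10N$.

For projections $P_i\preceq P$ we have
$$\|T_iP-P_i\|^2=\operatorname{tr}(T_i^*T_iP)-\operatorname{tr}\big((T_i+T_i^*)P_i\big)+\operatorname{tr}P_i.$$
Hence Lemma 3.3 ii) gives $d^2=20N+\min\Phi$, where
$$\Phi=\sum_{i=1}^2\|T_iP-P_i\|^2+5\,(\operatorname{tr}P-\operatorname{tr}P_1-\operatorname{tr}P_2)-\eta\operatorname{tr}P. \tag{8.2}$$
The minimum is over projections $P_1,P_2\preceq P$ for which the middle term is non-negative.

*Proof of i).* Take $Y$ from Lemma 7.3 i) and let $L=\mathcal C(Y)$. Since $DL=L$, both $\Pi_i$ preserve $L\oplus L$ and restrict to projections of rank $N/3$ on it. Since $YGY=0$, the matrix $Z$ is isometric on $L\oplus L$. Therefore both $T_i$ preserve $Z(L\oplus L)$ and restrict to orthogonal projections of rank $N/3$ on it. Let $P$ project onto $Z(L\oplus L)$ and let $P_i=T_iP$. This triple is admissible and gives $\Phi=-\frac23\eta N$.

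*Proof of ii).* Suppose that an admissible triple has $\Phi\le(-\frac23\eta+\eta^2)N$. Write $\approx$ for $\approx_\eta$. The first two terms of (8.2) are non-negative and $\operatorname{tr}P\le2N$, so
$$\operatorname{tr}P\ge(\tfrac23-\eta)N,\qquad T_iP\approx P_i. \tag{8.3}$$

Let $Q$ be the projection onto $Z^{-1}\mathcal C(P)$. Then
$$\operatorname{tr}Q=\operatorname{tr}P,\qquad PZQ=ZQ,\qquad(I-Q)Z^{-1}P=0.$$
It follows that
$$(I-Q)\Pi_iQ=(I-Q)Z^{-1}T_iPZQ\approx(I-Q)Z^{-1}P_iZQ=0.$$
Subtracting the adjoint gives
$$Q\Pi_i\approx\Pi_iQ\qquad(i=1,2). \tag{8.4}$$
Similarly $Q\Gamma\Pi_1Q=QZT_1PZQ\approx QZP_1ZQ$, and the last matrix is Hermitian. Hence
$$Q\begin{bmatrix}0&G\\-G&0\end{bmatrix}Q=26\,Q(\Pi_1\Gamma-\Gamma\Pi_1)Q\approx0. \tag{8.5}$$

Let $Q_1,Q_2$ be the two diagonal $N\times N$ blocks of $Q$. By (8.4) for $i=1$, we have $Q\approx\operatorname{diag}(Q_1,Q_2)$. The first block row of (8.4) for $i=2$ then reads
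$$Q_1F\approx FQ_1,\qquad Q_1FD\approx FDQ_2.$$
Let $Y$ be the block diagonal part of $Q_1$ with respect to the twelve blocks, so that $0\preceq Y\preceq I$. On these blocks $F$ acts by twelve distinct absolute constants, so the first relation gives $Q_1\approx Y$. The matrix $Y$ commutes with $FD$ and $\|(FD)^{-1}\|_2\le13$, so the second relation gives $Q_2\approx Y$. Thus
$$Q\approx\operatorname{diag}(Y,Y).$$

Now $Q^2=Q$, (8.5) and (8.3) imply, respectively,
$$Y^2\approx Y,\qquad YGY\approx0,\qquad\operatorname{tr}Y\ge\big(\tfrac13-O(\sqrt\eta)\big)N.$$
So the three inequalities of Lemma 7.3 ii) hold with $\delta=C_1\sqrt\eta$, where $C_1$ is absolute. If $\delta\le1$ and $\nu\ge1/\delta$, that lemma gives a colouring in which at most a fraction $C_2\sqrt\eta$ of the edges is monochromatic, where $C_2$ is absolute. Fix $\eta$ so small that $C_1\sqrt\eta\le1$ and $C_2\sqrt\eta<\gamma$. This contradicts the assumption of ii). ∎

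*Proof of Theorem 1.3 ii).* The two thresholds for $d$ in Theorem 8.1 are distinct constant multiples of $\sqrt N$, and $N=O(\nu^2)$. The function $d(A,\cdot)$ is $1$-Lipschitz. So for large $\nu$ a constant relative gap remains when $B$ is replaced by a rational matrix within distance $1$.

Such a matrix is computable in polynomial time. Indeed, the construction takes square roots and inverse square roots only of matrices with spectra in $[\frac12,11]$, where a rescaled binomial series converges geometrically. The claim follows from Theorem 7.1. ∎

## 9 Miscellaneous

**Remark 9.1.** By Lemma 3.1, the distance depends only on $\mathcal N(A)$ and the other eigenspaces of $A^*A$, and not on the values $\sigma_i$. By Lemma 3.3 ii), it does not change if we add further singular values to $A$ and matching zero rows to $B$. So Theorem 1.3 ii) holds for every fixed set of at least two non-zero singular values, as stated in Table 1.

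**Remark 9.2.** The pair $(A,B)$ satisfies the ROL exactly when $(B^*,A^*)$ does. All the results therefore have counterparts in which the right factor is fixed and the left factor is perturbed.

Allowing both factors to move does not remove the obstruction. Put
$$\Delta(A,B)=\inf\Big\{\big(\|A-A'\|^2+\|B-X\|^2\big)^{1/2}:(A'X)^+=X^+A'^+\Big\}.$$

**Corollary 9.3.** Over either field, it is NP-hard to approximate $\Delta(A,B)$, for rational $A$ and $B$, within some constant factor larger than one.

*Proof.* Take the instances $A,B$ from the proof of Theorem 1.3 ii). Let $b=\|B\|$ and $t\ge100b$. We show that
$$d(A,B)-O(b^2/t)\le\Delta(tA,B)\le d(A,B). \tag{9.1}$$
For an integer $t\ge\max(100b,b^2)$ the error is $O(1)$, so the gap of order $\sqrt N$ survives.

The upper bound holds because $d(tA,B)=d(A,B)$. The pair $(tA,0)$ satisfies the ROL. So for the lower bound it suffices to consider solutions $(tA',X)$ with $\|A'-A\|\le b/t$ and $\|B-X\|\le b$.

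We have $\|A'^*A'-A^*A\|_2\le5b/t\le\frac1{20}$. Hence $A'^*A'$ has $k$ eigenvalues near each of $0,1,4$. Let $E_0',E_1',E_2'$ be the spectral projections of these clusters, and let $E_0,E_1,E_2$ be those of $A^*A$. Integrating the resolvents over the circles of radius $\frac12$ about $0,1,4$ gives $\|E_i'-E_i\|_2=O(b/t)$. Since $A'$ is $2k\times3k$, its null space has dimension at least $k$. Thus $E_0'$ is exactly the projection onto $\mathcal N(A')$.

By Theorem 1.1 iv), $\mathcal C(X)$ is invariant under each $E_i'$, and $XX^*$ commutes with $E_0'$. Therefore
$$\sum_{i=0}^2\operatorname{rank}E_i'X=\operatorname{rank}X\le k,\qquad E_i'XX^*E_0'=0\quad(i=1,2).$$
So $X'=\sum_iE_iE_i'X$ satisfies (3.1) and (3.2) for $A$. Finally, $X'-X=\sum_i(E_i-E_i')E_i'X$ has norm $O(b^2/t)$. Hence $d(A,B)\le\|B-X\|+O(b^2/t)$, which proves (9.1). ∎

## 10 MATLAB Code

The listing transcribes the construction in Theorem 5.1, in the coordinates of Section 2. It returns a matrix `X` in the closure of the solution set with $\|B-X\|\le\sqrt2\,d(A,B)$. The listing has not been run, and no proof depends on it. For the data (1.1), the exact values of the three norms in the last line are $\sqrt2,\sqrt2,2$.

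```matlab
B = [2 1; 1 2; 0 sqrt(2)];
sz = [1 1 1];                    % block sizes n0, n1, ..., np
[n,k] = size(B); last = cumsum(sz);

% nearest matrix satisfying (3.2)
B0 = B(1:sz(1),:); Bh = B(sz(1)+1:n,:);
M = Bh'*Bh - B0'*B0; [V,L] = eig((M+M')/2);
V = V(:,diag(L)>0); P = V*V';
X124 = [B0*(eye(k)-P); Bh*P];

% nearest matrix satisfying (3.1)
U = zeros(n); s = zeros(n,1);
for i = find(sz>0)
    rows = last(i)-sz(i)+1:last(i);
    [Ui,Si,~] = svd(B(rows,:));
    U(rows,rows) = Ui; s(rows) = sum(Si.^2,2);
end
[~,order] = sort(s,'descend');
U = U(:,order(1:min(k,n))); E = U*U';
X123 = E*B;

% both conditions
X = E*X124;
[norm(B-X123,'fro') norm(B-X124,'fro') norm(B-X,'fro')]
```
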